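# Tchebycheff Approximation from Noisy Values without Haar's Condition

Claude

*Autonomous unpublished manuscript*

A function $f$ of Hölder smoothness $s$ on a cube is observed with Gaussian noise at $n$ sequentially chosen points. We seek its best uniform approximation from a fixed finite-dimensional space of smooth functions without a common zero. Within a given Hölder ball, we characterize the interior points $f$ at which this approximation can be located with a guaranteed error bound of order $n^{-1/2}$. For $s>2$, this order is attainable for generic $f$ if and only if the space satisfies Haar's condition, and the optimal order for a generic $f$ with a unique best approximation is either $n^{-1/2}$ or $n^{-(s-1)/(2s)}$. For the minimal error, the number of observations needed is determined up to one logarithm at every interior $f$ outside the space.

## 1. INTRODUCTION

The solution of an optimization problem with noisy function values can rarely be estimated with the parametric order $n^{-1/2}$. For a nondegenerate maximum point of a regression function of smoothness $s$, the best order is $n^{-(s-1)/(2s)}$ (Chen [6], Polyak and Tsybakov [16]), although the size of the maximum can be estimated with order $n^{-1/2}$ (Mokkadem and Pelletier [13], Belitser, Ghosal and van Zanten [5]).

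Walk [18], improving on work of Pantel, found that Tchebycheff approximation is an exception. His stochastic Remes algorithm estimates the optimal coefficients themselves with order $n^{-1/2}$. He works on an interval and assumes that the basis functions, together with the unknown $f$, satisfy Haar's condition. This restricts $f$ severely. By Mairhuber's theorem [11] it also excludes functions of several variables.

In this paper we determine when the exception occurs. The domain is $[0,1]^d$, and $H$ is any $m$-dimensional space of $C^\infty$ functions without a common zero. An error bound is called *honest* if it holds with prescribed probability throughout a given Hölder ball. Statements on honest bounds concern $f$ in the interior of this ball.

Section 2 describes the model and one algorithm. In Section 3 we show, for every $s>0$, that an honest bound of order $n^{-1/2}$ is possible at $f$ exactly when two conditions hold: the best approximation is strongly unique, and the points of nearly maximal error satisfy a covering condition. The algorithm attains this order whenever any honest procedure does.

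Sections 4 and 5 treat $s>2$. On an open dense set of functions exactly one of three cases occurs.

1. The best approximation is unique, the error has $m+1$ extremal points, and the optimal order is $n^{-1/2}$.
2. The best approximation is unique, the error has at most $m$ extremal points, and the optimal order is $n^{-(s-1)/(2s)}$.
3. The best approximation is not unique.

The first case is dense if and only if $H$ satisfies Haar's condition. Thus, for generic convergence of order $n^{-1/2}$, Haar's condition on the basis functions is necessary, while its extension to $f$ is superfluous. In Section 6 we determine the cost of estimating the minimal error, up to a logarithm, without any uniqueness or nondegeneracy assumption.

Several ideas come from earlier work. Bartelt and Schmidt [4] proved that strong uniqueness is equivalent to a pointwise Lipschitz condition for the metric projection in $C(K)$. One step of Theorem 1 is a smooth version of this. In the maximum norm, the functions with a strongly unique best approximation are dense among those with a unique one (Nürnberger and Singer [15]). Section 5 shows that this can fail in smooth norms. Our nondegeneracy conditions are the usual ones of semi-infinite programming (Hettich and Kortanek [9]; see also Goldsztejn [8]). The algorithms use successive elimination as in [7], and the lower bounds for honest procedures use testing as in Low [10]. Bounds depending on the individual function are known for global maximization [2, 14, 19], and Theorem 4 is their counterpart for Tchebycheff approximation. Matsuda and Nakatsukasa [12] study least squares polynomials for noisy data on a fixed design, which is a different target.

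Unlike [18], we assume Gaussian noise and prove no limit law. We count observations only and make no claim about arithmetic cost.

## 2. THE MODEL

Let $K=[0,1]^d$, and let $\|\cdot\|$ be the maximum norm on $K$. Let $H\subset C^\infty(K)$ have dimension $m\ge1$ and no common zero. Points of $K$ are called *independent* if their evaluation functionals are linearly independent on $H$. Haar's condition says that any $m$ distinct points are independent.

Write $\lambda(g)=\min_{p\in H}\|g-p\|$, and let $\mathcal B(g)$ be the set of best approximations. If $g_l\to g$ uniformly, every sequence $p_l\in\mathcal B(g_l)$ is bounded and has all its cluster points in $\mathcal B(g)$. An *extremal point* of a function $w$ is a point where $|w|=\|w\|$.

A *signature* consists of distinct points $x_1,\dots,x_r$, signs $\sigma_i$, and weights $\mu_i>0$ with sum 1, such that $\sum\mu_i\sigma_ih(x_i)=0$ for all $h\in H$. It satisfies

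$$\sum\mu_i\sigma_ig(x_i)\le\lambda(g)\qquad(g\in C(K)).\tag{1}$$

It *belongs to* $g$ if equality holds. In that case $\sigma_i(g-p)(x_i)=\lambda(g)$ for every $p\in\mathcal B(g)$. Conversely, if $\sigma_i(g-p)(x_i)=\|g-p\|$ at all points of a signature, then $p\in\mathcal B(g)$. By the characterization theorem (Rivlin and Shapiro [17]), some signature belongs to each $g$. It can be chosen *minimal*, meaning that every proper subset of its points is independent. Then $2\le r\le m+1$.

A best approximation $p^*$ of $f$ is *strongly unique* if, for some $\gamma>0$,

$$\|f-p\|\ge\lambda(f)+\gamma\|p-p^*\|\qquad(p\in H).\tag{2}$$

Throughout we write $e=f-p^*$ and $\lambda=\lambda(f)$, and $E$ is the set of extremal points of $e$. For $f\notin H$, condition (2) is equivalent to

$$\max_{x\in E}\,\bigl(-q(x)\operatorname{sgn}e(x)\bigr)\ge\gamma\|q\|\qquad(q\in H)\tag{3}$$

(Bartelt and McLaughlin [3]). This requires $|E|\ge m+1$, since at most $m$ dependent points are all zeros of some nonzero $q\in H$.

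Write $s=k+\beta$ with an integer $k\ge0$ and $0<\beta\le1$. Let $C^s$ be the Banach space of functions on $K$ whose derivatives of order $k$ are $\beta$-Hölder, with its usual norm $\|\cdot\|_s$. Fix $L>0$ and $0<\alpha\le1/6$, and put $F=\{g:\|g\|_s\le L\}$.

A *procedure* takes at most $n$ observations

$$Y_t=f(X_t)+U_t.$$

The $U_t$ are independent standard normal variables, and $X_t$ is chosen from the past, possibly with randomization. The procedure returns $\hat p_n\in H$ and $R_n\ge0$. It is *honest* if

$$\Pr\nolimits_g\{\|\hat p_n-p\|\le R_n\text{ for all }p\in\mathcal B(g)\}\ge1-\alpha\qquad(g\in F,\ n\in\mathbb N).$$

It *has order* $\varepsilon_n$ *at* $f$ if, for some $C$, we have $\Pr_f\{R_n\le C\varepsilon_n\}\ge1-\alpha$ for all large $n$.

An *estimator* returns only $\hat p_n$. It *converges with order* $\varepsilon_n$ *at* $f$ if $\varepsilon_n^{-1}\max_{p\in\mathcal B(f)}\|\hat p_n-p\|$ is bounded in probability.

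Unless stated otherwise, constants $c,C>0$ may depend on $f,H,d,s,L,\alpha$. We fix $\chi\in C^\infty(\mathbb R^d)$ with $0\le\chi\le1$, $\chi(x)=1$ for $|x|\le1/2$, and $\chi(x)=0$ for $|x|\ge1$.

**LEMMA 1.** *If the probabilities of some event under $f$ and $g$ differ by at least $1/2$, then*

$$\mathbb E_f\sum_t(g-f)^2(X_t)\ge1.\tag{4}$$

*In particular, (4) holds if $f,g\in F$, the procedure is honest, $\Pr_f\{R_n\le\varepsilon\}\ge1-\alpha$, and $\|p-p^*\|>2\varepsilon$ for some $p\in\mathcal B(g)$ and $p^*\in\mathcal B(f)$.*

*Proof.* The left side of (4) is twice the Kullback–Leibler divergence of the two laws. Pinsker's inequality therefore gives the first assertion. For the second, the event $\{\|\hat p_n-p^*\|\le R_n\le\varepsilon\}$ has probability at least $1-2\alpha$ under $f$ and at most $\alpha$ under $g$. ∎

The *grid* of a closed cube is its equispaced tensor grid of $(k+2)^d$ points.

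**LEMMA 2.** *Let $Q\subset K$ be a cube of side $\rho$, and let $\delta\ge\rho^s$. Suppose that $\|u\|_s\le2L$ and that $|u|\le4\delta$ on the grid of $Q$. At all points of $K$ within distance $\rho$ of $Q$ we then have $|u|\le C\delta$ and, if $s>1$, $|\nabla u|\le C\delta/\rho$. Here $C=C(d,s,L)$.*

*Proof.* Let $T$ be the Taylor polynomial of $u$ of degree $k$ at a point of $Q$. On the set in question, $|u-T|\le C\rho^s$ and, if $s>1$, $|\nabla(u-T)|\le C\rho^{s-1}$. Hence $|T|\le C\delta$ on the grid. Rescale to the unit cube and use the equivalence of norms on polynomials of degree at most $k$. ∎

Our algorithms maintain a set $V\subset F$ of candidates. To *test a point with precision $\delta$ and risk $a$* means the following. Observe the point $\lceil2\delta^{-2}\log(2/a)\rceil$ times and round the mean to the nearest multiple of $\delta$. Then delete all candidates whose value there differs from the result by more than $2\delta$.

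Given the past, a test deletes the true function with probability at most $a$. Two surviving candidates differ by at most $4\delta$ at the point. Because of the rounding there are only countably many histories, so all choices below are measurable. If $V$ becomes empty, we stop with an arbitrary output.

**The algorithm.** Put

$$J=\lfloor\log_4n\rfloor,\qquad\delta_j=2^{-j},\qquad\rho_j=1/\lceil2^{j/s}\rceil,\qquad\alpha_j=\alpha2^{j-J-1},\qquad V_0=F.$$

Stage $j=1,\dots,J$ has three steps.

1. Let $A_j$ be the set of all extremal points of all functions $g-p$ with $g\in V_{j-1}$ and $p\in\mathcal B(g)$.
2. Divide $K$ into cubes of side $\rho_j$. Let $G_j$ be the union of the grids of the cubes that meet $A_j$.
3. If the remaining observations suffice, test every point of $G_j$ with precision $\delta_j$ and risk $\alpha_j/|G_j|$, obtaining $V_j$. Otherwise stop.

Let $V$ be the last set obtained. Choose $\hat g\in V$ and $\hat p_n\in\mathcal B(\hat g)$, and put

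$$\hat\lambda_n=\lambda(\hat g),\qquad R_n=\sup\{\|p-\hat p_n\|:g\in V,\ p\in\mathcal B(g)\}.$$

Let $\Omega_0$ be the event that the true $f\in F$ is never deleted. It has probability at least $1-\sum\alpha_j\ge1-\alpha$, so the algorithm is honest. We record two further properties.

First, suppose that on $\Omega_0$ all $|G_j|$ are bounded by a constant $G$ independent of $n$. The stages up to $J-b$ then need at most

$$3Gn\sum_{i\ge b}4^{-i}\log(2^{i+2}G/\alpha)$$

observations. This is at most $n$ for a suitable $b=b(G,\alpha)$. Hence the last completed stage $j$ satisfies

$$\delta_j\le Cn^{-1/2}\qquad\text{on }\Omega_0.\tag{5}$$

Second, let $f\notin H$. On $\Omega_0$, take $g\in V_j$ and $p\in\mathcal B(g)$, and put $u=g-f$ and $q=p-p^*$. The extremal points of both $e$ and $g-p$ lie in $A_j$, where $|u|\le C\delta_j$ by Lemma 2. Apply (1) to $g$ with a signature belonging to $f$, and to $f$ with one belonging to $g$. This gives

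$$|\lambda(g)-\lambda|\le C\delta_j.\tag{6}$$

Since $|e+u-q|\le\lambda(g)$, it follows that

$$-q(x)\operatorname{sgn}e(x)\le C\delta_j\qquad(x\in E).\tag{7}$$

## 3. CONVERGENCE OF ORDER $n^{-1/2}$

For $p^*\in\mathcal B(f)$ let

$$E_\varepsilon=\{x\in K:|e(x)|\ge\lambda-\varepsilon\}.$$

Let $M(\varepsilon)$ be the least number of balls of radius $\varepsilon^{1/s}$ that cover $E_\varepsilon$. The covering condition is

$$\sup_{0<\varepsilon\le1}M(\varepsilon)<\infty.\tag{8}$$

It holds, for instance, if $E$ is finite and $\lambda-|e(x)|\ge c\operatorname{dist}(x,E)^s$. It fails for $f\in H$.

**THEOREM 1.** *Let $s>0$ and $\|f\|_s<L$. The following are equivalent.*

(i) *Some honest procedure has order $n^{-1/2}$ at $f$.*

(ii) *The function $f$ has a strongly unique best approximation, and (8) holds.*

(iii) *The algorithm of Section 2 has order $n^{-1/2}$ at $f$.*

*Proof.* Assume (ii), and work on $\Omega_0$. For $g\in V_j$ and $p\in\mathcal B(g)$, relations (3) and (7) give $\|q\|\le C\delta_j$. At an extremal point $y$ of $g-p$, relation (6) then gives

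$$|e(y)|\ge\lambda(g)-|u(y)|-\|q\|\ge\lambda-C\delta_j.$$

Thus $A_{j+1}\subset E_{C\delta_j}$. By (8), this set meets a bounded number of cubes of side $\rho_{j+1}$. Therefore (5) applies, and $R_n\le Cn^{-1/2}$. This proves (iii), which implies (i).

Now assume (i). Fix $p^*\in\mathcal B(f)$ and write $\varepsilon=n^{-1/2}$. By Lemma 1 there is a constant $\Gamma>0$ with the following property for all large $n$: inequality (4) holds for each $g\in F$ that has a best approximation farther than $\Gamma\varepsilon$ from $p^*$.

*Strong uniqueness.* Suppose that (2) fails for every $\gamma>0$. Then $f\notin H$. By (3) and compactness, some $q\in H$ with $\|q\|=1$ satisfies $q\operatorname{sgn}e\ge0$ on $E$. This $q$ vanishes at the points of any signature belonging to $f$.

Put $\theta=1/(5\Gamma)$. Choose a smooth odd function $\varphi$ with $\varphi(v)=v$ for $|v|\le\theta$ and $0\le\varphi(v)\le\min(v,2\theta)$ for $v\ge0$. For $t>0$ put

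$$g=f+t\varphi(q),\qquad\psi=q-\varphi(q).$$

Then $g-p^*-tq=e-t\psi$. On the relatively open set where $|e|>\lambda/2$ and $q\operatorname{sgn}e>-\theta$, we have $\psi\operatorname{sgn}e\ge0$. This set contains $E$, so outside it $|e|\le\lambda-c$. Hence $\|e-t\psi\|\le\lambda$ for small $t$. As $\psi$ vanishes on the signature, $p^*+tq\in\mathcal B(g)$. Also $g\in F$ for small $t$.

Take $t=2\Gamma\varepsilon$. The left side of (4) is then at most $n(2\theta t)^2=16/25$, a contradiction.

*The covering condition.* Put $A=2\Gamma+2$ and $\rho=\kappa\varepsilon^{1/s}$. For $z\in E_\varepsilon$ choose a sign $\sigma$ with $\sigma e(z)=|e(z)|$, and put

$$g_z=f+\sigma A\varepsilon\,\chi((\cdot-z)/\rho).$$

If the constant $\kappa$ is large enough, then $g_z\in F$ for all large $n$.

Suppose that $p\in\mathcal B(g_z)$ and $\|p-p^*\|\le\Gamma\varepsilon$. Evaluation at $z$ gives $\lambda(g_z)\ge\lambda+(\Gamma+1)\varepsilon$. On the other hand, $-\sigma(g_z-p)\le\lambda+\Gamma\varepsilon$ everywhere, and $|g_z-p|\le\lambda+\Gamma\varepsilon$ outside the ball of radius $\rho$ about $z$. A signature belonging to $g_z$ must therefore lie in this ball and have constant sign.

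Since $H$ has no common zero, some element of $H$ is positive on the ball once $\rho$ is small, uniformly in $z$. So no such signature exists. It follows that (4) holds for every $g_z$.

Sum (4) over a maximal set of points $z\in E_\varepsilon$ with mutual distances greater than $2\rho$. The perturbations have disjoint supports, so there are at most $nA^2\varepsilon^2=A^2$ such points. Thus $E_\varepsilon$ is covered by at most $A^2$ balls of radius $2\kappa\varepsilon^{1/s}$. This holds for $\varepsilon=n^{-1/2}$ and all large $n$. Since $E_\varepsilon$ increases with $\varepsilon$, condition (8) follows. ∎

## 4. RATE OF CONVERGENCE FOR REGULAR FUNCTIONS

In this section and the next, $s>2$. A coordinate of $x\in K$ is *free* if it lies in $(0,1)$. We write $\nabla_x$ for the gradient in the free coordinates of $x$. The point $x$ is *critical* for $w$ if $\nabla_xw(x)=0$. It is a *nondegenerate maximum* if, in addition, the Hessian in the free coordinates is negative definite and the inward derivatives in the other coordinates are negative.

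Near such a maximum, $w(x)-w(y)\ge c|y-x|^2$. By the implicit function theorem, $x$ also has a neighbourhood in which every function sufficiently $C^2$-close to $w$ has exactly one critical point. This point lies in the same open face as $x$, is a nondegenerate maximum, and is the unique maximum point in that neighbourhood. We refer to these facts as *stability*.

For $f\notin H$ and $p^*\in\mathcal B(f)$, consider the following condition.

(R) The extremal points of $e$, with their signs, form a minimal signature $(x_i,\sigma_i,\mu_i)_{i\le r}$, and each $x_i$ is a nondegenerate maximum of $\sigma_ie$.

It implies

$$\lambda-|e(y)|\ge c\operatorname{dist}(y,E)^2\qquad(y\in K).\tag{9}$$

We call $f$ *regular* if its best approximation is unique and (R) holds. Let $\mathcal R_r\subset C^s$ be the set of regular functions with $r$ extremal points. With any signature we associate the space

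$$N=\{q\in H:q(x_i)=0\text{ and }\nabla_{x_i}q(x_i)=0\text{ for all }i\}.$$

The following lemma holds even if $H$ has common zeros.

**LEMMA 3.** (a) *Let a minimal signature belong to $f\in C^s\setminus H$, and let $p^*\in\mathcal B(f)$. Arbitrarily close to $f$ in $C^s$ there are functions satisfying (R) with this signature and this $p^*$. Every minimal signature occurs in (R) for some $f$.*

(b) *Under (R), the set $\mathcal B(f)$ is a neighbourhood of $p^*$ in $p^*+N$. Thus $f$ is regular exactly when $N=\{0\}$.*

(c) *Each $\mathcal R_r$ is open. Locally, the extremal points vary continuously and keep their signs and open faces.*

*Proof.* (a) Choose a smooth $w$ with $0\le w\le1$ which vanishes exactly at the $x_i$, these being nondegenerate maxima of $-w$. Take $p^*+(1-tw)e$ with small $t>0$. For the second assertion, start from $p^*=0$ and a smooth $e$ with $|e|\le1$ and $e(x_i)=\sigma_i$.

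(b) The error of every best approximation has the value $\sigma_i\lambda$ at $x_i$ and is critical there. Hence $\mathcal B(f)\subset p^*+N$. Conversely, for small $q\in N$ the $x_i$ are critical for $e-q$, so stability gives $\|e-q\|=\lambda$.

(c) Let $g$ be near $f\in\mathcal R_r$ and let $p\in\mathcal B(g)$. Then $g-p$ is $C^2$-close to $e$. Its extremal points are therefore among the $r$ perturbed maxima. Proper subsets of these remain independent, so a signature belonging to $g$ uses all of them. The condition $N=\{0\}$ persists by continuity. ∎

**THEOREM 2.** *Let $s>2$ and $f\in\mathcal R_r$. Put*

$$\varepsilon_n=\begin{cases}n^{-1/2}&\text{if }r=m+1,\\ n^{-(s-1)/(2s)}&\text{if }r\le m.\end{cases}$$

(a) *If $\|f\|_s<L$, the algorithm has order $\varepsilon_n$ at $f$, and no honest procedure has an order $o(\varepsilon_n)$ there. In both cases, for large $n$, with probability at least $1-\alpha$,*

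$$|\hat\lambda_n-\lambda|+\bigl(\|f-\hat p_n\|-\lambda\bigr)+\max_i|\hat p_n(x_i)-p^*(x_i)|\le Cn^{-1/2}.\tag{10}$$

(b) *One estimator, depending only on $H$ and $s$, converges with the respective order $\varepsilon_n$ at every regular $f$. If $r\le m$ and $\varepsilon_n'=o(\varepsilon_n)$, any estimator converges with order $\varepsilon_n'$ only on a meagre subset of $\mathcal R_r$.*

*Proof. Upper bound.* Work on $\Omega_0$ with $g\in V_j$, $p\in\mathcal B(g)$, $u=g-f$ and $q=p-p^*$. We may assume that $j$ exceeds a constant depending on $f$, since the earlier stages have boundedly many grid points. Put $\delta=\delta_j$, $\rho=\rho_j$ and $\eta=\delta/\rho$. Because $s>2$, we have $\eta=o(\sqrt\delta)$ and $\sqrt\delta=o(\rho)$. By Lemma 2, $|u|\le C\delta$ and $|\nabla u|\le C\eta$ within distance $\rho$ of $A_j$.

From (7) and $\sum\mu_i\sigma_iq(x_i)=0$ we obtain

$$|q(x_i)|\le C\delta\qquad(i\le r).\tag{11}$$

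By (6), the function $\sigma_i(g-p)$ is therefore within $C\delta$ of its maximum at $x_i$. Its second derivatives are bounded. A step of length $\sqrt\delta$ in the face of $x_i$ shows that $|\nabla_{x_i}(g-p)(x_i)|\le C\sqrt\delta$. The same bound follows for $\nabla_{x_i}q(x_i)$. As $N=\{0\}$, we get $\|q\|\le C\sqrt\delta$, and likewise for the derivatives of $q$.

Let $y$ be an extremal point of $g-p$ with sign $\sigma$. Then $\sigma e(y)\ge\lambda-C\sqrt\delta$, so $y$ is close to some $x_i$ and $\sigma=\sigma_i$. By (9) and (11),

$$c|y-x_i|^2\le C\delta+|q(y)|\le C\delta+C\sqrt\delta\,|y-x_i|.$$

Thus $|y-x_i|\le C\sqrt\delta\le\rho$. It follows that the numbers $|G_{j+1}|$ are bounded, so (5) holds.

Moreover, (9) and (11) give, at distance $z$ from $E$,

$$|e-q|\le\lambda-cz^2+C\delta+C\sqrt\delta\,z\le\lambda+C\delta.$$

Together with (5), (6) and (11), this proves (10). If $r=m+1$, the evaluations at the $x_i$ span the dual of $H$. Then (11) gives $\|q\|\le C\delta$, as required.

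For $r\le m$ we must improve the bound on $\|q\|$ from $\sqrt\delta$ to $\eta$. In the coordinates that are not free at $x_i$, the inward derivatives of $\sigma_i(g-p)$ at $y$ are still negative. Hence $y$ lies in the open face of $x_i$, and

$$\nabla_{x_i}(e+u-q)(y)=0.\tag{12}$$

Take a signature belonging to $g$, with points $y_l$ near $x_{i(l)}$ and weights $\nu_l$. Put

$$D^2=\sum_l\nu_l|y_l-x_{i(l)}|^2,\qquad\bar\nu_i=\sum_{i(l)=i}\nu_l.$$

Then $\sum\bar\nu_i=1$ and $|\sum\bar\nu_i\sigma_ih(x_i)|\le CD\|h\|$ for $h\in H$. By minimality, $(\mu_i)$ is the only solution of these linear relations with $D=0$. Therefore $|\bar\nu_i-\mu_i|\le CD$.

Using (1) for the signature of $f$, equality for that of $g$, and (9), we find

$$\lambda+\sum_i\mu_i\sigma_iu(x_i)\le\lambda(g)\le\lambda-cD^2+\sum_l\nu_l\sigma_{i(l)}u(y_l).$$

Consequently

$$cD^2\le\sum_l\nu_l|u(y_l)-u(x_{i(l)})|+\sum_i|\bar\nu_i-\mu_i|\,|u(x_i)|\le C\eta D.$$

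So $D\le C\eta$, and $\bar\nu_i\ge\mu_i/2$. For each $i$, some $y_l$ therefore lies within $C\eta$ of $x_i$. Equation (12) at this point yields $|\nabla_{x_i}q(x_i)|\le C\eta$. With (11) and $N=\{0\}$ we conclude that

$$\|q\|\le C\eta\le C\delta^{(s-1)/s}.$$

Now apply (5).

*Lower bound.* For $r=m+1$, apply Lemma 1 to $g=f+\frac12n^{-1/2}q$, where $q\in H$ and $\|q\|=1$.

For $r\le m$, choose $q\in H$ with $\|q\|=1$ that vanishes on $E$. Put

$$\rho=n^{-1/(2s)},\qquad t=a\rho^{s-1}=a\varepsilon_n,\qquad\chi_\rho=\sum_i\chi((\cdot-x_i)/\rho),\qquad g=f+tq\chi_\rho.$$

Since $|q|\le C\rho$ on the support of $\chi_\rho$,

$$\|g-f\|\le Can^{-1/2},\qquad\|g-f\|_s\le Ca.\tag{13}$$

We have $g-p^*-tq=e-tq(1-\chi_\rho)$. This equals $e$ within distance $\rho/2$ of $E$. At distance $z\ge\rho/2$ it differs from $e$ by at most $Ctz$. Since $t/\rho\to0$, relation (9) shows that its norm is $\lambda$ for large $n$. Hence $p^*+tq\in\mathcal B(g)$. For small fixed $a$, (13) shows that $g\in F$ and that (4) fails. Lemma 1 completes the proof of (a).

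*The estimator in (b).* For $l=1,\dots,\lfloor\log_2n\rfloor$, run the algorithm with $\lfloor n2^{-l}\rfloor$ observations, $L=l$ and $\alpha=2^{-l}/3$. Each run gives a closed ball $S_l\subset H$. Return a point of $\bigcap_{i\ge l}S_i$ for the least $l$ for which this intersection is nonempty.

Fix $l>\|f\|_s$. With probability at least $1-2^{-l}$, the event $\Omega_0$ occurs in all runs $i\ge l$. Then $p^*$ and the returned point both lie in $S_l$, whose radius is at most $C_l\varepsilon_n$ for large $n$. Since $l$ is arbitrary, the estimator converges with order $\varepsilon_n$.

*The category assertion.* Fix any estimator and put $\varepsilon_n''=(\varepsilon_n\varepsilon_n')^{1/2}$. Let $Z_l$ be the set of $f\in\mathcal R_r$ such that

$$\Pr\nolimits_f\{\|\hat p_n-p^*\|\le\varepsilon_n''\}\ge5/6\qquad\text{for all }n\ge l.$$

Every $f\in\mathcal R_r$ at which the order is $\varepsilon_n'$ lies in some $Z_l$. Each $Z_l$ is closed in $\mathcal R_r$, because $p^*$ depends continuously on $f$, and so does the law of the observations in total variation.

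If $f$ were an interior point of $Z_l$, the functions $g$ in (13) would lie in $Z_l$ for small $a$. For large $n$ we have $t>2\varepsilon_n''$, so the events displayed above for $f$ and $g$ would be disjoint. This would force (4), which fails. Thus $Z_l$ is nowhere dense. ∎

## 5. NECESSITY OF HAAR'S CONDITION

Let $\mathcal N$ be the interior, in $C^s$, of the set of functions with more than one best approximation.

**THEOREM 3.** *Let $s>2$.*

(a) *The set $\mathcal R_2\cup\dots\cup\mathcal R_{m+1}\cup\mathcal N$ is open and dense in $C^s$.*

(b) *The following are equivalent.*

(i) *$H$ satisfies Haar's condition.*

(ii) *The functions with a strongly unique best approximation are dense in $C^s$.*

(iii) *Some estimator converges with order $n^{-1/2}$ on a residual subset of $C^s$.*

*In particular, (ii) and (iii) fail whenever $d\ge2$ and $m\ge2$.*

*Proof of (a).* Openness follows from Lemma 3. Let $O$ be a nonempty open set, which we may assume to be disjoint from $H$. Among all $f\in O$ and all minimal signatures belonging to them, choose a pair for which $\dim N$ is least. By Lemma 3(a) we may assume (R). If $N=\{0\}$, then $f$ is regular. We show that otherwise $f\in\mathcal N$.

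Let $g_l\to f$ in $C^s$ and $p_l\in\mathcal B(g_l)$. Choose minimal signatures belonging to $g_l$, with associated spaces $N_l$. Pass to a subsequence along which the number of points and their signs are constant, the points, weights and spaces $N_l$ converge, and $p_l\to p\in\mathcal B(f)$.

The limit points with positive limit weights, merged where they coincide, form a signature belonging to $f$. By (R) it contains every $x_i$. Thus each $x_i$ is a limit of signature points of $g_l$, whose free coordinates eventually include those of $x_i$. It follows that $\lim N_l\subset N$. By our choice, $\dim N_l\ge\dim N$ for large $l$. Hence $N_l\to N$.

Since $p-p^*\in N$, there are $q_l\in N_l$ such that $p_l'=p_l-q_l\to p^*$. At each signature point of $g_l$, the function $g_l-p_l'$ is critical and has the value $\pm\lambda(g_l)$, with the sign of that point. As $g_l-p_l'\to e$ in $C^2$, all these points approach $E$. By stability, they are exactly the $r$ perturbed maxima.

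Therefore $\|g_l-p_l'\|=\lambda(g_l)$, and $g_l$ satisfies (R) with $p_l'$. Since $N_l\ne\{0\}$, its best approximation is not unique. We have found such a subsequence in every sequence tending to $f$, so $f\in\mathcal N$.

*Proof of (b).* Under Haar's condition, best approximations are unique and every minimal signature has $m+1$ points. By (a), $\mathcal R_{m+1}$ is then open and dense. Its members satisfy (3). This gives (ii), and Theorem 2(b) gives (iii).

Now suppose that Haar's condition fails. Then $m\ge2$. We construct a nonempty open set of functions without a strongly unique best approximation. This disproves (ii). By (a), the set meets $\mathcal N$ or some $\mathcal R_r$ with $r\le m$. No estimator converges on $\mathcal N$, so Theorem 2(b) and Baire's theorem also disprove (iii).

*Case 1: some nonzero $q\in H$ vanishes on a closed ball $S$ in the interior of $K$.* Choose interior points $z_i$ of $S$ whose evaluations form a basis of the dual of $H|_S$, and further points $z_i'$ very close to them. Take a smooth $f$ supported in $S$ with $|f|\le1$, $f(z_i)=1$ and $f(z_i')=-1$.

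If $h\in H$ and $|f-h|\le1$ on $S$, then $h(z_i)\ge0\ge h(z_i')$. When the $z_i'$ are close enough to the $z_i$, this gives

$$|h(z_i)|\le|h(z_i)-h(z_i')|\le\tfrac12\max_l|h(z_l)|,$$

so $h|_S=0$. Thus zero is the unique best approximation to $f$ on $S$.

For $g$ near $f$, a best approximation on $S$ is therefore small and extends to a small $p\in H$. The error of $p$ has maximum near 1 on $S$ and is small outside $S$. Hence $p+tq\in\mathcal B(g)$ for all small $t$.

*Case 2: $d=1$ and the points $0,1$ are dependent.* Choose $f$ satisfying (R) with $p^*=0$ and a signature on these two points. Let $H'$ be spanned by one $h\in H$ with $h(0)\ne0$. Then $f$ is regular with respect to $H'$.

By Lemma 3(c), the best approximation from $H'$ to any nearby $g$ has an error with exactly the extremal points $0,1$ and the same signs. The original signature shows that it is also best in $H$. It has only $2\le m$ extremal points, so it is not strongly unique.

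*Case 3: neither of the above.* We first find distinct points $z_1,\dots,z_m$ with the following property.

(T) The points $z_2,\dots,z_m$ are independent, and $z_1$ is an interior point. The element $q\ne0$ of $H$ that vanishes at $z_2,\dots,z_m$, unique up to a factor, satisfies $q(z_1)=0$ and $\nabla q(z_1)\ne0$.

For independent $z_3,\dots,z_m$, let $a,b$ be a basis of the elements vanishing at these points. The ratio $w=b/a$ is nonconstant on every open set where it is defined, since Case 1 is excluded. To obtain (T), it suffices to find interior points $z_1\ne z_2$ at which $a\ne0$, with $w(z_1)=w(z_2)$ and $\nabla w(z_1)\ne0$. Indeed, one can then take $q=b-w(z_2)a$.

If $d\ge2$, take any independent $z_3,\dots,z_m$, a point $z_1$ with $\nabla w(z_1)\ne0$, and another point $z_2$ on the same level surface.

If $d=1$, take a minimal dependent set $x_1,\dots,x_r$ with $2\le r\le m$. Since Case 2 is excluded, we may assume that $x_1$ is interior. Extend $x_2,\dots,x_r$ to independent points $x_2,\dots,x_m$, and put $z_i=x_i$ for $i\ge3$. Choose $a$ with $a(x_2)\ne0$. The dependence relation gives $a(x_1)\ne0$ and $w(x_1)=w(x_2)$.

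Consider three small disjoint open intervals, one on each side of $x_1$ and one adjacent to $x_2$. Their images under $w$ are nondegenerate intervals whose closures contain $w(x_1)$. Two of the images therefore overlap in an interval. By Sard's theorem the overlap contains a regular value, and its preimages supply $z_1,z_2$. This establishes (T).

Now let each $y_i$ vary near $z_i$ in its open face. Every dependent configuration $y$ in a small neighbourhood still satisfies (T). It has a unique relation

$$\sum_ic_i(y)h(y_i)=0\quad(h\in H),\qquad c_1(y)=1,$$

and the coefficients are continuous in $y$. Replace $z$ by such a configuration for which $I=\{i:c_i(z)\ne0\}$ has the largest size. Then the relation of every dependent configuration near $z$ has support exactly $I$.

Put

$$H'=\{h\in H:h(z_i)=0\text{ for }i\notin I\}.$$

Any linear relation on $H'$ among the $z_i$, $i\in I$, extends to a relation on $H$ among all the $z_i$. Thus the points $z_i$, $i\in I$, carry a minimal signature for $H'$. An element of $H'$ that vanishes at them is a multiple of $q$, so by (T) the associated space $N$ is zero. By Lemma 3, some $f$ is regular with respect to $H'$ and has this signature.

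For $g$ near $f$, let $p$ be its best approximation from $H'$. The extremal points of $g-p$ are points $y_i$ near $z_i$, $i\in I$, in the same open faces. They carry a signature for $H'$. Put $y_i=z_i$ for $i\notin I$. The signature extends to a relation on $H$ among all the $y_i$. This relation has support $I$, so the signature itself annihilates $H$.

Hence $p\in\mathcal B(g)$, and $g-p$ has only $|I|\le m$ extremal points. So $p$ is not strongly unique. The last assertion of the theorem follows from Mairhuber's theorem [11]. ∎

*Remark.* For polynomials of total degree at most $\nu\ge1$ in $d\ge2$ variables $\xi_1,\dots,\xi_d$, the slower order does occur on a nonempty open set. The elements of $H$ that vanish on the surface $\xi_2=\xi_1^\nu$ are the constant multiples of $q=\xi_2-\xi_1^\nu$. By analyticity, $m$ generic interior points of this surface form a minimal dependent set. Since $\nabla q\ne0$, Lemma 3 gives $\mathcal R_m\ne\emptyset$.

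## 6. THE MINIMAL ERROR

We return to arbitrary $s>0$ and drop all assumptions of uniqueness and regularity. For $\tau>0$ put

$$\mathcal B_\tau(f)=\{p\in H:\|f-p\|\le\lambda(f)+\tau\},$$

$$b^f_\tau(x)=\max_{p\in\mathcal B_\tau(f)}\bigl(\lambda(f)+\tau-|f(x)-p(x)|\bigr).$$

Thus $b^f_\tau(x)\ge\tau$ is the largest slack that a nearly best approximation can leave at $x$. It is the analogue of the max central path of a linear program (Allamigeon et al. [1]). Define

$$I_f(\tau)=\sum_Q\rho(Q)^{-2s}.\tag{14}$$

Here $\rho(Q)$ is the side length, and $Q$ ranges over $K$ itself and all closed dyadic subcubes with $\min_Qb^f_\tau\le\rho(Q)^s$.

A random interval computed from at most $n$ observations is *honest* if, for every $g\in F$, it contains $\lambda(g)$ with $\Pr_g$-probability at least $1-\alpha$.

**THEOREM 4.** *Let $s>0$.*

(a) *There is a procedure that returns an interval and an element $\hat p_n\in H$ such that, for every $f\in F$, the following holds with probability at least $1-\alpha$. The interval contains $\lambda(f)$ and $\|f-\hat p_n\|$, and its length is at most $\tau$ whenever*

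$$n\ge C\,I_f(\tau)\log(2n/\alpha).$$

*Here $C$ depends only on $d,s,L,m$.*

(b) *Let $\|f\|_s<L$ and $f\notin H$. There is $c>0$ such that, for all small $\tau$, any honest interval which has length at most $\tau$ with $\Pr_f$-probability at least $1-\alpha$ requires $n\ge c\,I_f(\tau)$.*

*Proof.* Write $b_\tau=b^f_\tau$ and $\kappa=1/(4(m+1))$, and fix $p^*\in\mathcal B(f)$. Clearly $b_\tau$ increases with $\tau$. Taking convex combinations with $p^*$ shows that $b_\tau/\tau$ is nonincreasing.

Let $p_\tau$ be the centroid of the convex body $\mathcal B_\tau(f)$. By Minkowski's centroid inequality, for each $p$ in this body there is a $p'$ in it with $p_\tau=(p+mp')/(m+1)$. The slack at $x$ is concave and nonnegative on the body, so

$$|f-p_\tau|\le\lambda+\tau-4\kappa b_\tau.\tag{15}$$

Take a minimal signature belonging to $f$. For $p\in\mathcal B_\tau(f)$, the nonnegative numbers $\lambda+\tau-\sigma_i(f-p)(x_i)$ have $\mu$-weighted sum $\tau$. Hence

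$$\mu_ib_\tau(x_i)\le\tau.\tag{16}$$

In particular, $\min b_\tau\le(m+1)\tau$, and $I_f(\tau)\to\infty$ as $\tau\to0$.

Suppose that

$$|g-f|\le\kappa b_\tau\quad\text{on }K.\tag{17}$$

Put $p^\circ=(3p^*+p_\tau)/4$. Relations (1), (15) and (16) give

$$\lambda-\tau/4\le\lambda(g)\le\|g-p^\circ\|\le\lambda+\tau/4.\tag{18}$$

We claim also that

$$2\kappa b_\tau\le b^g_\tau\le3b_\tau.\tag{19}$$

Indeed, $|g-p_\tau|\le\lambda(g)+5\tau/4-3\kappa b_\tau$. Thus $b^g_{5\tau/4}\ge3\kappa b_\tau$, which gives the first inequality. For the second, let $p\in\mathcal B_\tau(g)$ have slack $v=\lambda(g)+\tau-|g-p|$. Then

$$|f-(p+p_\tau)/2|\le\lambda+9\tau/8-v/2.$$

Hence $v/2\le b_{9\tau/8}\le9b_\tau/8$, which proves (19).

(a) Start with $V=F$ and put $\tau_j=2^{1-j}L/\kappa$. All $g\in V$ satisfy (17) at level $\tau_0$.

In round $j=0,1,\dots$, choose any $\hat g\in V$. Subdivide $K$ dyadically, leaving a cube undivided as soon as

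$$\rho(Q)^s\le c_1\min_Qb^{\hat g}_{\tau_j}.$$

Test the grid of each resulting cube with precision $\rho(Q)^s$ and risk $\alpha/n$, unless this cube was tested earlier. Stop when the next test would exceed the budget. Return the interval

$$\Bigl[\min_{g\in V}\lambda(g),\ \min_{p\in H}\max_{g\in V}\|g-p\|\Bigr]$$

and an element $\hat p_n$ that attains its upper end.

There are at most $n$ tests, so $f$ survives with probability at least $1-\alpha$. Assume that it does. The interval then contains $\lambda$ and $\|f-\hat p_n\|$.

Suppose that all candidates satisfy (17) at level $\tau_j$ before round $j$. After the round, Lemma 2 and (19) give $|g-f|\le Cc_1b_{\tau_j}$ for all $g\in V$. For small $c_1=c_1(d,s,L,m)$, this is at most $\kappa b_{\tau_j}/2\le\kappa b_{\tau_{j+1}}$. So (17) passes to the next level. By (18), the interval has length at most $\tau$ once all rounds with $\tau_j>\tau$ are complete.

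A cube tested in these rounds is either $K$ or a child of a divided cube $Q$. By (19), the latter satisfies $\min_Qb_\tau\le C\rho(Q)^s$. Each tested cube therefore lies at most a bounded number of generations below a cube counted in (14). Since no cube is tested twice, these rounds use at most $CI_f(\tau)\log(2n/\alpha)$ observations.

(b) Let $\tau\le1$. Consider a cube counted in (14) whose side $\rho$ is below a small constant $\rho_0$. Choose $x$ in it with $b_\tau(x)\le\rho^s$. By convexity of $\mathcal B_\tau(f)$, there is one sign $\sigma$ such that

$$\sigma(f-p)(x)\ge\lambda+\tau-\rho^s\ge\lambda/2\qquad(p\in\mathcal B_\tau(f)).\tag{20}$$

Let $S$ be the ball of radius $A\rho$ about $x$, and put

$$g=f+2\sigma\rho^s\chi((\cdot-x)/(A\rho)).$$

Choose the constant $A$ large and then $\rho_0$ small. Then $g\in F$. By equicontinuity we may also arrange that $\sigma(f-p)>0$ on $S\cap K$ for all $p\in\mathcal B_\tau(f)$.

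We claim that $\lambda(g)>\lambda+\tau$. Otherwise take $p$ with $\|g-p\|\le\lambda+\tau$. Every point of the segment from $p^*$ to $p$ satisfies the inequalities defining $\mathcal B_\tau(f)$, except possibly those with sign $-\sigma$ on $S$. These exceptional inequalities hold with a fixed margin throughout $\mathcal B_\tau(f)$, so the segment cannot leave that set. Hence $p\in\mathcal B_\tau(f)$. But then (20) gives $\sigma(g-p)(x)>\lambda+\tau$, a contradiction.

Apply Lemma 1 to the event that the interval contains $\lambda$ and has length at most $\tau$. It shows that, under $f$, the expected number of observations in $S$ is at least $\rho^{-2s}/4$.

Go through these balls in order of increasing size, keeping each one that is disjoint from those already kept. A kept ball belonging to side $\rho$ excludes only boundedly many cubes of each side $2^i\rho$, $i\ge0$. The kept cubes therefore carry a fixed fraction of the part of (14) with $\rho<\rho_0$. The remaining part is bounded, whereas $I_f(\tau)\to\infty$. Summing over the disjoint balls gives $n\ge cI_f(\tau)$. ∎

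*Remark.* If the best approximation is strongly unique, then $b_\tau$ is comparable to $\tau+\lambda-|e|$. Suppose in addition that $s\ge2$, that $E$ is a compact smooth submanifold of dimension $l$, and that (9) holds. Then $I_f(\tau)$ has order $\tau^{-2-l/s}$. Up to a logarithmic factor, the optimal length of an honest interval for the minimal error is therefore $n^{-s/(2s+l)}$, and the dimension of the extremal set takes the place of the dimension of the domain.
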